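# Fixed-Parameter List Isomorphism and Mining of Two-Port Graph Patterns on Graphs with an Excluded Minor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-port graph pattern is a connected labeled graph with variables, each of which has at most two ports and is replaced independently by a connected graph. Matching such a pattern requires solving List Isomorphism, in which every vertex has a list of allowed images. The complexity of List Isomorphism on graphs with an excluded minor was left open by Klavík, Knop and Zeman. In this paper, we first solve it in $2^{O(w\log w)}n^{O(1)}$ time on graphs of treewidth $w$. This dependence on $w$ is optimal under the Exponential Time Hypothesis. Next, for each $h$, we give an algorithm for $K_h$-minor-free graphs that runs in $f(h)\,n^c$ time, where $c$ is an absolute constant and $f$ is not claimed to be computable. Lastly, we show that on these classes the same bounds hold for matching two-port graph patterns, for finding a minimally generalized pattern, and for the delay in enumerating all frequent patterns.

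**Keywords.** graph mining, graph structured pattern, list isomorphism, excluded minor, fixed-parameter tractability.

## 1 Introduction

Molecules, maps and similar data are represented by sparse graphs. A common feature of such graphs can be described by a graph pattern, whose variables stand for the parts in which they differ. Sasaki, Yamasaki, Shoudai and Uchida [20] introduced block preserving outerplanar graph patterns (bpo-graph patterns) and gave algorithms for matching and mining them. They proposed to treat other classes, such as planar graphs, next.

The obstacle is visible in their matching algorithm. It computes which parts of the pattern fit which parts of the data graph, and then aligns two blocks subject to these correspondences. A rooted outerplanar block has at most two alignments. For a general block, this step is *List Isomorphism*, which is NP-complete [13], even on cubic graphs [8]. The isomorphisms that respect given lists need not form a coset, so neither canonical forms nor group-theoretic isomorphism tests apply directly.

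In this paper, we remove this obstacle on every class with an excluded minor, with a polynomial whose degree does not depend on the class. We prove the following results.

1. List Isomorphism is solvable in $2^{O(w\log w)}n^{O(1)}$ time on graphs of treewidth $w$ (Theorem 1). Time $2^{o(w\log w)}n^{O(1)}$ is impossible under the Exponential Time Hypothesis (Theorem 4).
2. There is an absolute constant $c$ such that, for each $h$, List Isomorphism on $K_h$-minor-free graphs is solvable in $f(h)\,n^c$ time (Theorem 2). This is our main result. The algorithm contains finitely many constants depending on $h$, and we do not claim that they are computable from $h$.
3. The same bounds hold for matching linear graph patterns with at most two ports per variable, for finding one minimally generalized pattern, and for the delay in enumerating all frequent patterns (Theorems 3 and 5). The patterns need not be block preserving.

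Two ideas are used. The first is that a path crossing a separator contains one of its vertices, and on a *shortest* path the position of that vertex is known. Hence a bag of a suitable tree decomposition has few possible images, although the decomposition is not canonical. The second is that only finitely many sets of permutations of a small boundary can be expressed by lists. Hence a large part of a graph can be replaced by a small part with ordinary lists.

Klavík, Knop and Zeman [8] solved List Isomorphism for planar graphs, bounded genus and bounded treewidth. For excluded minors they left even polynomial time open. Without lists, Lokshtanov, Pilipczuk, Pilipczuk and Saurabh proved fixed-parameter tractability for treewidth, with dependence $2^{O(w^5\log w)}$ [10], and later for excluded minors [11, 12]. Grohe et al. [5] improved the former dependence to $2^{w\,\mathrm{polylog}\,w}$ by group theory. To our knowledge, the bound of Theorem 1 is new even without lists.

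Theorem 2 uses the main theorems of [11, 12] as black boxes, and follows [11] in shrinking a graph by small representatives until an unbreakable part appears. The chips of Section 4 are from Cygan et al. [4]. Branching along a path to count small cuts goes back at least to Thomassen and Woess [22].

On the side of patterns, Yamasaki et al. [23] extended block preserving patterns to classes on which a special isomorphism problem is assumed to be tractable, and found minimally generalized patterns by refinement operators. Takami et al. [21] treated series parallel graph patterns. Horváth and Ramon [7] mined frequent connected subgraphs, without variables, in incremental polynomial time for bounded treewidth.

Section 2 gives the definitions. Sections 3 and 4 solve List Isomorphism for bounded treewidth and for excluded minors. Section 5 gives the matching algorithm and the lower bound, and Section 6 gives the enumeration algorithm.

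## 2 Graph Pattern and List Isomorphism

Graphs are finite and simple. For a vertex set $A$, let $N(A)$ be the set of vertices outside $A$ with a neighbor in $A$, and let $N[A]=A\cup N(A)$. The *order* of $A$ is $|N(A)|$. We identify a component with its vertex set. Throughout, $w\ge2$ and $h\ge4$. The exponent in $n^{O(1)}$ is an absolute constant, and $O_h$ hides a factor depending only on $h$.

A *labeled graph* has labels on its vertices and edges. We assume that infinitely many vertex labels are available.

**Definition 1 (Two-port graph pattern).** A *two-port graph pattern*, or *pattern* for short, is a tuple $p=(V,E,m,O)$ of the following form.

- $(V,E)$ is a nonempty labeled graph.
- Each unordered pair $e$ of vertices carries $m(e)\ge0$ *internal variables*.
- Each vertex of $O\subseteq V$ carries a *terminal variable* and is called *open*.

We require that $e\subseteq O$ whenever $m(e)>0$, and that the *skeleton* $\bar p=(V,E\cup\{e\mid m(e)>0\})$ is connected.

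As in [20], a variable is replaced by a connected labeled graph, by identifying its ports with distinct vertices of that graph having the same labels. All patterns are *linear*, that is, variables are replaced independently. Let $L(p)$ be the set of simple labeled graphs obtained, up to isomorphism, by replacing all variables. We say that $p$ *matches* $G$ if $G\in L(p)$.

Adding a terminal variable at a port of an internal variable does not change $L(p)$. Thus every bpo-graph pattern is equivalent to a pattern in our sense.

**Definition 2 (Embedding).** Let $G$ be a connected labeled graph and $\varphi:V(p)\to V(G)$ an injection preserving vertex labels. A *fragment* is a component of $G-\varphi(V(p))$, or an edge between image vertices that is not the image of an edge of $p$. Its *attachments* are its neighbors or its ends, respectively. We call $\varphi$ an *embedding* if the following hold.

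- (E1) Every edge of $p$ is mapped to an edge with the same label.
- (E2) Every fragment has at most two attachments. If its only attachment is $\varphi(v)$, then $v$ is open.
- (E3) For every pair $e$, at least $m(e)$ fragments have attachment set $\varphi(e)$, and none does if $m(e)=0$.

**Lemma 1.** *A pattern $p$ matches $G$ if and only if it has an embedding into $G$.*

*Proof.* After a replacement, each fragment lies in the graph replacing a single variable. The graph replacing an internal variable is connected, so it contains a fragment attached to both ports. This gives (E1)–(E3). Conversely, distribute the fragments attached to $\varphi(e)$ among the variables on $e$, at least one to each. Give the fragments with one attachment to the terminal variables. ∎

**List Isomorphism**
**Input:** Graphs $G,G'$ with $n$ vertices, and a list $\mathcal L(v)\subseteq V(G')$ for each $v\in V(G)$.
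**Problem:** Decide whether some isomorphism $\varphi:G\to G'$ is *compatible*, that is, has $\varphi(v)\in\mathcal L(v)$ for all $v$.

We may also give each ordered pair $(u,v)$ of adjacent vertices a list of allowed images. To reduce this to vertex lists, replace every edge $uv$ of both graphs by a path $u,x_{uv},x_{vu},v$, and give the list of $(u,v)$ to $x_{uv}$. This preserves treewidth at most $w$ and $K_h$-minor-freeness.

## 3 List Isomorphism Algorithm for Graphs of Bounded Treewidth

Let $G$ have treewidth at most $w$. By bipartite matching between components, we may assume that $G$ and $G'$ are connected.

Compute a tree decomposition of $G$ with bags of size at most $a=O(w)$, in $2^{O(w)}n^{O(1)}$ time [18]. Make every bag a clique, and then delete added edges one at a time while the graph stays chordal. The result is a minimal triangulation [19], and its maximal cliques are the bags of a new tree decomposition of $G$. By Bouchitté and Todinca [1], each new bag $\Omega$ has two properties.

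- (P1) No component $C$ of $G-\Omega$ has $N(C)=\Omega$.
- (P2) Any two nonadjacent vertices of $\Omega$ lie in $N(C)$ for some component $C$ of $G-\Omega$.

**Lemma 2.** *For each such bag $\Omega$, one can compute in $a^{2a}n^{O(1)}$ time a family of at most $a^{2a}n^2$ maps $\Omega\to V(G')$ that contains the restriction of every isomorphism $G\to G'$.*

*Proof.* If $\Omega=V(G)$, list all bijections. Otherwise choose a component $C_0$ of $G-\Omega$ with $N(C_0)$ maximal under inclusion. Choose $u\in C_0$ and, by (P1), $y\in\Omega\setminus N(C_0)$.

We describe guesses that recover an arbitrary isomorphism $\varphi$ on $\Omega$. The algorithm tries all guesses and discards a branch when a step cannot be performed. First guess $\varphi(u)$ and $\varphi(y)$. Let $Y\subseteq\Omega$ be the set of vertices whose images are known, initially $\{y\}$.

*Case 1: $N(C_0)\not\subseteq Y$.* By (P2), the graph $G_1=G-(Y\setminus\{y\})$ has a path from $y$ to a vertex of $N(C_0)\setminus Y$, and hence to $u$. Compute any shortest path from $\varphi(y)$ to $\varphi(u)$ in $G'-\varphi(Y\setminus\{y\})$. Its preimage enters $C_0$, so the path contains $\varphi(z)$ for some $z\in N(C_0)\setminus Y$. Guess $z$. Then $\varphi(z)$ is the vertex reached after $\mathrm{dist}_{G_1}(y,z)$ steps along the path.

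*Case 2: $N(C_0)\subseteq Y\ne\Omega$.* Since $y\in Y$, the choice of $C_0$ implies that no component $C$ of $G-\Omega$ has $Y\subseteq N(C)$. By (P2), the set $\Omega\setminus Y$ lies in one component $W$ of $G-Y$, and $N(W)=Y$. All other components of $G-Y$ are components of $G-\Omega$. Thus we can recognize $\varphi(W)$: it is the only component of $G'-\varphi(Y)$ with neighborhood $\varphi(Y)$.

Take any $v'\in\varphi(W)$, and let $v$ be its unknown preimage. There is $x\in Y$ such that every $x$–$v$ path in $G_2=G[W\cup\{x\}]$ meets $\Omega\setminus Y$. Indeed, if $v\in\Omega$, then any $x$ will do. If $v$ lies in a component $C$ of $G-\Omega$, take $x\in Y\setminus N(C)$.

Guess $x$, and compute a shortest path from $\varphi(x)$ to $v'$ in $G'[\varphi(W)\cup\{\varphi(x)\}]$. Guess $z\in\Omega\setminus Y$ whose image lies on this path. That image is reached after $\mathrm{dist}_{G_2}(x,z)$ steps.

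In both cases we add $z$ to $Y$ at the cost of at most $a^2$ branches, and there are fewer than $a$ rounds. ∎

Now root the decomposition. Order the vertices by the depth of the highest bag containing them, breaking ties arbitrarily. Starting from $C=V(G)$, take the first vertex $x$ of $C$, put $C_x=C$ and $S_x=N(C)$, and recurse on the components of $G[C]-x$.

All vertices of $S_x$ precede $x$, and all bags meeting $C_x$ lie at or below the highest bag containing $x$. Hence that bag contains $S_x\cup\{x\}$. Let $\mathcal K_x$ consist of the restrictions to $S_x\cup\{x\}$ of the maps that Lemma 2 gives for it.

For an injective $g\in\mathcal K_x$, let $C_g$ be the component of $G'-g(S_x)$ containing $g(x)$. Working from the last vertex to the first, we *accept* $g$ if the following hold.

1. The map $g$ respects the lists, is an isomorphism between the subgraphs induced by its domain and its image, and satisfies $N(C_g)=g(S_x)$.
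2. There is a perfect matching between the components $C_y$ of $G[C_x]-x$ and the components $C'$ of $G'[C_g]-g(x)$. Here $C_y$ may be matched to $C'$ if some accepted $g'\in\mathcal K_y$ agrees with $g$ on $S_y$ and has $C_{g'}=C'$.

By induction, an accepted $g$ extends to a compatible isomorphism $G[N[C_x]]\to G'[N[C_g]]$, namely the union of $g$ with the extensions for the matched components. Conversely, Lemma 2 and induction show that all restrictions of a compatible isomorphism $G\to G'$ are accepted. So the answer is yes exactly when a map is accepted for the first vertex. This proves the following theorem.

**Theorem 1.** *If $G$ has treewidth at most $w$, then List Isomorphism is solvable in $2^{O(w\log w)}n^{O(1)}$ time.*

## 4 List Isomorphism Algorithm for Graphs with an Excluded Minor

A *separation* is a pair $(B_1,B_2)$ of sets covering $V(G)$, with no edge between $B_1\setminus B_2$ and $B_2\setminus B_1$. Its order is $|B_1\cap B_2|$. A set $X$ is *$(q,i)$-unbreakable* if every separation of order at most $i$ has $|X\cap B_1|\le q$ or $|X\cap B_2|\le q$. A graph is $(q,i)$-unbreakable if its vertex set is.

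We use five known results.

- **(F1)** [11, Theorem 1.1] A canonical labeling of a $K_h$-minor-free graph is computable in $O_h(n^{O(1)})$ time. Vertices can be individualized by attaching leaves, so the standard reduction [15] also gives generators of the automorphism group within this bound.
- **(F2)** [11, Theorem 1.6; 12] For every $h$ and every function $q:\mathbb N\to\mathbb N$, there are constants $k\ge1$ and $w_0$ with the following property. Let $G$ be $K_h$-minor-free and $(q(i),i)$-unbreakable for all $i\le k$. In $O_{h,q}(n^{O(1)})$ time one can compute a set $R\subseteq V(G)$ and a nonempty family of bijections $R\to\{1,\dots,|R|\}$, such that $G-R$ has treewidth at most $w_0$. Every isomorphism between two such graphs carries the set and the family computed for one to those computed for the other.
- **(F3)** [3] A tree decomposition with $(\kappa,\kappa)$-unbreakable bags is computable in $2^{O(\kappa\log\kappa)}n^{O(1)}$ time.
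- **(F4)** [2, 14] Fix a vertex $v$ and a set $T$, and consider the connected sets $C\ni v$ with $N[C]\cap T=\emptyset$. Call one *important* if it is not properly contained in another of the same or smaller order. There are at most $4^j$ important sets of order at most $j$, and they can be listed in $4^jn^{O(1)}$ time.
- **(F5)** [17, 18] A graph has at most $n$ tangles of any given order. A $K_h$ minor can be detected in $O_h(n^3)$ time. For each $b$, the graphs with $b$ numbered boundary vertices fall into finitely many *minor types*, such that exchanging graphs of the same type along the boundary never changes whether the whole graph has a $K_h$ minor.

**Lemma 3.** *For two graphs satisfying the hypothesis of (F2), List Isomorphism is solvable in $O_{h,q}(n^{O(1)})$ time.*

*Proof.* Compute $R,R'$ and the two families, and fix $\lambda$ in the first family. Every isomorphism restricts on $R$ to $\lambda'^{-1}\lambda$ for some $\lambda'$ in the second. Try each $\lambda'$ for which this map is a compatible isomorphism $G[R]\to G'[R']$. In the list of each $v\notin R$, keep only the vertices outside $R'$ whose neighbors in $R'$ correspond to the neighbors of $v$ in $R$. Apply Theorem 1 to $G-R$ and $G'-R'$. ∎

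Let $G$ be $K_h$-minor-free. By (F5) and (F1), we find an isomorphism $G\to G'$ or answer no. After transporting the lists along it, we are looking for a compatible *automorphism* of $G$. We write $\Gamma$ for the group of all automorphisms of the current graph, regardless of the lists.

### 4.1 Replacement of Bundles

Let $U$ be a $\Gamma$-invariant vertex set. A *bundle* of $U$ is the union of all components of $G[U]$ that have a given neighborhood. The group $\Gamma$ permutes the bundles.

**Lemma 4.** *There is a nondecreasing function $\eta$, depending only on $h$, with the following property. Given $U$ and a bundle $P$ of order $b$ with $|P|>\eta(b)$, one can compute an equivalent instance on a $K_h$-minor-free graph with fewer vertices. This takes $O_{h,b}(n^{O(1)})$ steps and calls to List Isomorphism for pairs $G[N[C]]$, $G[N[C']]$, where $C,C'$ are components of $G[P]$.*

*Proof.* A *gadget* is a graph $F$ with $b$ numbered boundary vertices and a nonempty interior, such that each component of the interior is adjacent to all boundary vertices. Let $\ell$ give each interior vertex a list of interior vertices. Let $\mathrm{Rel}(F,\ell)$ be the set of boundary permutations induced by automorphisms of $F$ that respect $\ell$. We say that $F$ *expresses* this set.

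Call two gadgets equivalent if they have the same graph on the boundary, have the same minor type, and express the same sets. For each $b$ there are finitely many classes. Choose $\eta$ so that every class with at most $b$ boundary vertices has a member with at most $\eta(b)$ interior vertices.

Let $S=N(P)$, and let $F$ be the gadget $G[N[P]]$ with boundary $S$. From generators of $\Gamma$, compute the distinct images $P_i=\gamma_iP$, $1\le i\le s$. They are distinct bundles, so the sets $S_i=\gamma_iS$ are distinct and lie in $V_0=V(G)\setminus\bigcup_iP_i$. Put
$$\ell_{ij}(x)=\{y\in P\mid\gamma_jy\in\mathcal L(\gamma_ix)\},\qquad R_{ij}=\mathrm{Rel}(F,\ell_{ij}).$$
Whether a given permutation lies in $R_{ij}$ is decided by the allowed calls and a bipartite matching between the components of $G[P]$.

Try every gadget $F^*$ with the same boundary graph and at most $\eta(b)$ interior vertices. Let $G^*$ arise by replacing each $P_i$ with a copy of $F^*$, attached to $S_i$ through $\gamma_i$. Keep an $F^*$ for which $G^*$ is $K_h$-minor-free and each $R_{ij}$ equals $\mathrm{Rel}(F^*,\ell^*_{ij})$ for some $\ell^*_{ij}$. These conditions are tested by (F5) and exhaustive search. A small gadget equivalent to $F$ satisfies them, as we see by replacing one $P_i$ at a time.

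In $G^*$, give each $v\in V_0$ the list $\mathcal L(v)\cap V_0$. Give the vertex $x$ of the $i$-th copy the union, over all $j$, of $\ell^*_{ij}(x)$ taken in the $j$-th copy.

In either graph, a compatible automorphism preserves $V_0$. It therefore permutes the components outside $V_0$, together with their neighborhoods $S_i$. Hence either instance is positive exactly when $G[V_0]$ has a compatible automorphism $\alpha$ that permutes $S_1,\dots,S_s$ and satisfies
$$(\gamma_j^{-1}\alpha\gamma_i)|_S\in R_{ij}\quad\text{whenever }\alpha S_i=S_j.\qquad∎$$

We now fix the constants. Define
$$b_j=2j+j^24^j,\qquad q'(j)=b_j+(j+2^{b_j})\,\eta(b_j),\qquad q(i)=q'(2i)+2i.$$
These functions depend only on $h$. Let $k$ be given by (F2) for $h$ and $q$, and put
$$\kappa=b_{2k},\qquad r=(4^{2k}+3)\kappa+\eta(\kappa)+1.$$

### 4.2 Isolating Sets

Compute a decomposition by (F3). If every bag has fewer than $r$ vertices, Theorem 1 solves the instance. Otherwise choose $r$ vertices in each bag of size at least $r$. These sets and their images under $\Gamma$ are called *anchors*.

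Let $X$ be an anchor and $A$ a set of order at most $\kappa$. Apply unbreakability to the separation $(N[A],V(G)\setminus A)$. Exactly one of the following holds.

- $|X\cap N[A]|\le\kappa$. We call $A$ *small* for $X$.
- $|X\setminus A|\le\kappa$. We call $A$ *big* for $X$.

These two words are used only for sets of order at most $\kappa$. Such a set is big if it contains more than $\kappa$ vertices of $X$, and small if it misses more than $\kappa$ of them. The set $V(G)\setminus N[A]$ has no larger order than $A$ and has the opposite type for every anchor.

Two anchors are *equivalent* if they have the same big sets. They are inequivalent exactly when a set of order at most $\kappa$ contains $\kappa+1$ vertices of the first and misses $\kappa+1$ vertices of the second. This is tested by $O_h(1)$ minimum cut computations.

Since $r>3\kappa$, each anchor defines a tangle of order $\kappa+1$, and inequivalent anchors define different tangles. So there are at most $n$ *classes* of anchors by (F5). We obtain one anchor from each class by applying the generators of $\Gamma$ until no new class appears.

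A set *isolates* a class if it is big for that class and small for all others. We use two elementary facts:
$$|N(A\cup B)|+|N(A\cap B)|\le|N(A)|+|N(B)|,\tag{1}$$
$$N(A\setminus N[B])\subseteq(N(A)\setminus B)\cup(N(B)\cap A).\tag{2}$$

**Lemma 5.** *Some class $\tau$ has an isolating set. Among the sets isolating $\tau$, let $M$ have minimum order and, subject to this, minimum size. Such a pair $\tau,M$ is computable in $O_h(n^{O(1)})$ time, and the following hold.*

1. *$M$ is connected.*
2. *For $\gamma\in\Gamma$, we have $\gamma M=M$ if $\gamma\tau=\tau$, and $\gamma M\cap N[M]=\emptyset$ otherwise.*
3. *If $A$ is small for $\tau$, then $|N(M)\cap A|\le|N(A)|$.*

*Proof.* If there is one class, $V(G)$ isolates it. Otherwise we use a standard uncrossing argument. Call a set *efficient for* $(\sigma,\sigma')$ if it has minimum order among the sets big for $\sigma$ and small for $\sigma'$. Over all pairs $(\sigma,\sigma')$, choose an efficient set $A$ that is big for the fewest classes.

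Suppose that $A$ is big for two classes $\rho,\rho'$, and let $B$ be efficient for $(\rho,\rho')$. Passing to $V(G)\setminus N[B]$ and swapping $\rho,\rho'$ if necessary, assume that $B$ is small for $\sigma'$. If $A\cup B$ had smaller order than $A$, it would be big for $\sigma$ and small for $\sigma'$, contradicting efficiency. So by (1), $A\cap B$ has order at most that of $B$. It is then efficient for $(\rho,\rho')$ and big for fewer classes than $A$, a contradiction. Hence $A$ is isolating.

Let $X$ be an anchor of $\tau$. The choice of $M$ gives:

$(*)$ A subset of $M$ containing more than $\kappa$ vertices of $X$ has order at least $|N(M)|$, with equality only if it is $M$.

If $M$ split into two nonempty parts with no edge between them, one part would violate $(*)$. This proves 1. If $A$ is small for $\tau$, then $M\setminus N[A]$ contains at least $r-2\kappa$ vertices of $X$. So $(*)$ and (2) give 3.

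For 2, put $M'=\gamma M$. This is a set of the same kind for $\gamma\tau$. Suppose that $\gamma\tau=\tau$. Then $M\cup M'$ cannot have smaller order than $M$, since it would isolate $\tau$. By (1) and $(*)$ we get $M\cap M'=M$, so $M'=M$.

Suppose that $\gamma\tau\ne\tau$. By (2), the orders of $M\setminus N[M']$ and $M'\setminus N[M]$ sum to at most $|N(M)|+|N(M')|$. Each contains at least $r-2\kappa$ vertices of an anchor of its own class. By $(*)$ they equal $M$ and $M'$, which proves 2.

It remains to compute $M$. Guess $\tau$ and a set $X_0\subseteq X\cap M$ of size $\kappa+1$, and start with $T=\emptyset$. By maximum flow, find the smallest set $A$ of minimum order subject to $X_0\subseteq A$ and $A\cap T=\emptyset$. Abandon the branch if there is none or if its order exceeds $\kappa$.

If $A$ is big for an anchor $X'$ of another class, branch over the vertices of $A\cap X'$, add the chosen vertex to $T$, and repeat. By (1), $A$ is contained in every feasible set of minimum order, so the minimum order increases. The search therefore has depth at most $\kappa+1$ and branching at most $r$.

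Some vertex of $A\cap X'$ always lies outside $M$, so some branch keeps $T\cap M=\emptyset$. That branch ends with an isolating set $A$ of order $|N(M)|$, and then $A\subseteq M$, so $A=M$. We return the best isolating set found for one class. ∎

### 4.3 Finding a Large Bundle

From now on, "small" refers to $\tau$, and $X$ is an anchor of $\tau$. Fix $j\le2k$. A *chip* is a set that is maximal under inclusion among the connected small sets of order at most $j$.

Each vertex $v$ lies in at most $4^j$ chips. Indeed, given $4^j+1$ chips containing $v$, choose a set $T$ of $\kappa+1$ vertices of $X$ outside their closed neighborhoods. Every set of order at most $j$ that avoids $T$ is small. Hence all these chips are important, contrary to (F4). For the same reason, we obtain the chips by listing the important sets for all $v$ and all $(\kappa+1)$-subsets $T$ of $X$, and keeping the maximal ones.

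With $C$ ranging over the chips, put
$$Z_j=N(M)\cup\bigcup_CN(C),\qquad W_j=\Bigl(M\cap\bigcup_CC\Bigr)\setminus Z_j,\qquad U_j=\bigcup_{\gamma\in\Gamma}\gamma W_j.$$
An automorphism fixing $\tau$ fixes $W_j$. By Lemma 5(2), the components of $G[U_j]$ are therefore the images of the components of $G[W_j]$.

**Lemma 6.** *Every component $Q$ of $G[U_j]$ has order at most $b_j$, and $G[N[Q]]$ has treewidth less than $r$. If for every $j\le2k$ all bundles of $U_j$ have at most $\eta(b_j)$ vertices, then $G[N[M]]$ is $(q(i),i)$-unbreakable for all $i\le k$.*

*Proof.* We first show that every small set $A$ of order at most $j$ satisfies
$$|Z_j\cap N[A]|\le b_j.\tag{3}$$
The sets $N(A)$ and $N(M)\cap A$ have at most $j$ vertices each, the latter by Lemma 5(3). A chip with a neighbor in $A$ must meet $N(A)$. Otherwise it would lie properly inside a component of $G[A]$, contradicting maximality. So there are at most $j4^j$ such chips, each with at most $j$ neighbors. This proves (3).

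Let $Q$ be a component of $G[W_j]$, and let $C$ be a chip meeting it. Since $Q$ avoids $N(C)$, we have $Q\subseteq C$. A neighbor of $Q$ outside $Z_j$ would lie in $C\cap M$, and hence in $W_j$. Thus $N(Q)\subseteq Z_j\cap N[C]$, and $Q$ has order at most $b_j\le\kappa$.

As a subset of $C\cap M$, the set $Q$ is small for every class. It therefore misses more than $\kappa$ vertices of each bag of size at least $r$. By unbreakability, $N[Q]$ meets such a bag in at most $\kappa$ vertices. Restricting the decomposition to $N[Q]$ proves the treewidth bound.

Now assume the bound on bundles, and let $A$ be small of order at most $j$. Every vertex of $A$ lies in a chip, so $A\cap M\subseteq Z_j\cup W_j$. At most $j$ components of $G[W_j]$ meet $N(A)$. Any other component meeting $A$ lies inside $A$ and has its neighborhood in $Z_j\cap N[A]$. By (3), the set $A\cap W_j$ meets at most $j+2^{b_j}$ bundles. Hence
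$$|A\cap M|\le q'(j).\tag{4}$$

Let $(B_1,B_2)$ be a separation of $G[N[M]]$ of order at most $i\le k$. Put
$$A_1=M\setminus B_2,\quad A_2=M\setminus B_1,\quad S_1=N(M)\setminus B_2,\quad S_2=N(M)\setminus B_1.$$
In $G$, the set $A_t$ has order at most $i+|S_t|$. Together, $A_1$ and $A_2$ contain at least $r-\kappa-i>2\kappa$ vertices of $X$. Say that $A_1$ contains more than $\kappa$. By $(*)$,
$$i+|S_1|\ge|N(M)|\ge|S_1|+|S_2|.$$
So $|S_2|\le i$, and $A_2$ has order at most $2i$. It is disjoint from $A_1$ and is therefore small. By (4), $|B_2|\le|A_2|+|S_2|+i\le q'(2i)+2i=q(i)$. ∎

**Theorem 2.** *There is an absolute constant $c$ such that, for every $h$, some algorithm solves List Isomorphism for $K_h$-minor-free $G$ in $O_h(n^c)$ time.*

*Proof.* Repeat the following step. Compute generators of $\Gamma$ and a decomposition by (F3). If all bags have fewer than $r$ vertices, finish by Theorem 1. Otherwise compute $M$ and $U_0,\dots,U_{2k}$.

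If some $U_j$ has a bundle with more than $\eta(b_j)$ vertices, apply Lemma 4 to it. By Lemma 6, the calls are answered by Theorem 1.

Otherwise put $U=\bigcup_{\gamma\in\Gamma}\gamma M$. By Lemma 5, the components of $G[U]$ are the images of $M$. The bundle containing $M$ has order at most $\kappa$ and at least $r-\kappa>\eta(\kappa)$ vertices. Apply Lemma 4 to it. By Lemma 6, the calls are answered by Lemma 3.

Each step takes $O_h(n^{O(1)})$ time and gives an equivalent $K_h$-minor-free instance with fewer vertices. So there are at most $n$ steps. ∎

## 5 Matching Algorithm for Two-Port Graph Patterns

**Matching Problem**
**Input:** A connected labeled graph $G$ and a pattern $p$, of total size $n$.
**Problem:** Decide whether $G\in L(p)$.

We reduce this problem to List Isomorphism by a rooted form of the decomposition into triconnected components [6].

**Definition 3 (Piece and core).** A *piece* of a connected graph is a nonempty connected set $A$ of order at most two. A *core* of $A$ is a nonempty set $X\subseteq A$ such that all components of $A\setminus X$ are pieces. The *torso* $T(X)$ has vertex set $X\cup N(A)$. Two of its vertices, not both in $N(A)$, are adjacent if they are adjacent in the graph or are neighbors of the same component of $A\setminus X$.

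A core is *prime* if it is a single vertex, or if $|X|\ge2$, $N(A)=\{s,t\}$ and $T(X)+st$ is 3-connected.

A graph has $O(n^3)$ pieces. A torso is a minor of the graph.

**Lemma 7.** *Every piece has a prime core, and at most one prime core with more than one vertex. All prime cores are computable in polynomial time.*

*Proof.* If $|N(A)|\le1$, every single vertex of $A$ is a core. Let $N(A)=\{s,t\}$, and start with $X=A$.

If $X$ is not prime, then $T(X)+st$ is disconnected by a set $Z$ of at most two vertices. Some resulting component $J$ avoids $s$ and $t$. We have $J\ne X$, since both $s$ and $t$ have torso neighbors in $X$. The set $J$, together with the components of $A\setminus X$ adjacent to it, is connected and has its neighborhood in $Z$. So $X\setminus J$ is a smaller core. Repeating this gives a prime core.

Let $Y$ be a prime core with $|Y|\ge2$. We claim that $Y$ is contained in every core $X$. Otherwise some $y\in Y$ lies in a component $A'$ of $A\setminus X$. The set $N(A')$ meets $X$ and has at most two vertices, so it misses $s$, say. Then it separates $y$ from $s$, even after adding the edge $st$. But that graph contains a subdivision of $T(Y)+st$, and hence three internally disjoint $y$–$s$ paths, a contradiction.

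Thus $Y$ is unique, and the procedure finds it. Cores with one vertex are tested directly. ∎

A *state* is a triple $(A,B,g)$, where $A$ is a piece of $\bar p$, $B$ is a piece of $G$, and $g:N(A)\to N(B)$ is a bijection. A *witness* extends $g$ by a label preserving injection $\varphi:A\to B$ that satisfies (E1)–(E3) for the vertices of $A$ and the pairs meeting $A$. Here the fragments are the components of $B\setminus\varphi(A)$ and the non-image edges that join $\varphi(A)$ to $\varphi(N[A])$. A state is *true* if it has a witness. By Lemma 1, $p$ matches $G$ exactly when $(V(p),V(G),\emptyset)$ is true.

Let $X$ and $Y$ be cores of $A$ and $B$. Let $\psi:T(X)\to T(Y)$ be an isomorphism that extends $g$ and preserves the labels on $X$. We call $\psi$ *admissible* if it passes the following test for each $e$ that is a single vertex of $X$ or an edge of $T(X)$.

**Components.** The components $A'$ of $A\setminus X$ with neighborhood $e$ can be matched injectively to components $B'$ of $B\setminus Y$ with neighborhood $\psi(e)$, so that each $(A',B',\psi|_e)$ is true. Let $d$ be the number of such components $B'$ left unmatched.

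**Vertex.** If $e$ is a vertex, then it is open or $d=0$.

**Pair.** If $e$ is an edge of $p$, then $\psi(e)$ is an edge of $G$ with the same label. If $e$ is not an edge of $p$ but $\psi(e)$ is an edge of $G$, increase $d$ by one. For every pair $e$, require $d\ge m(e)$, and $d=0$ if $m(e)=0$.

**Lemma 8.** *Let $X$ be any core of $A$. The state $(A,B,g)$ is true if and only if there is an admissible map $T(X)\to T(Y)$ for some core $Y$ of $B$.*

*Proof.* Let $\varphi$ be a witness, and put $Y=\varphi(X)$. By (E1)–(E3), a pair meeting $A$ is an edge of $\bar p$ exactly when its images are joined by an edge or a fragment.

For a component $A'$ of $A\setminus X$, let $B'$ consist of $\varphi(A')$ and the components of $B\setminus\varphi(A)$ attached to it. Fragments have at most two attachments, so $B'$ is connected and $N(B')=\varphi(N(A'))$. These sets $B'$ are distinct components of $B\setminus Y$, and $\varphi$ restricts to a witness for each. All other components of $B\setminus Y$ are fragments.

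Hence $Y$ is a core, and $\varphi$ restricts to an isomorphism of torsos. The number $d$ counts the fragments with attachment set $\varphi(e)$, so all tests are passed.

Conversely, take the union of an admissible map and witnesses for the matched components. Its fragments are those of the witnesses and those counted by the numbers $d$. The witnesses and the tests together give (E1)–(E3). ∎

**Theorem 3.** *Matching Problem is solvable in $2^{O(w\log w)}n^{O(1)}$ time if $G$ has treewidth at most $w$. For every $h$, it is solvable in $O_h(n^{O(1)})$ time if $G$ is $K_h$-minor-free.*

*Proof.* Evaluate the states in increasing order of $|A|$. For each state, fix a prime core $X$ of $A$. In Lemma 8 the core $Y$ is then prime too, so we try all prime cores of $B$.

The test for $e$ depends only on $\psi|_e$, and it is decided by bipartite matching from earlier states. So finding an admissible map is an instance of List Isomorphism with lists on vertices and on ordered adjacent pairs. The graph $T(Y)$ is a minor of $G$. Apply Theorem 1 or 2 to search for $\psi^{-1}$. ∎

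**Theorem 4.** *Unless the Exponential Time Hypothesis fails, neither List Isomorphism nor Matching Problem is solvable in $2^{o(w\log w)}n^{O(1)}$ time on graphs of treewidth $w$.*

*Proof.* Under this hypothesis, one cannot decide in $2^{o(s\log s)}$ time whether a graph on $\{1,\dots,s\}^2$ has a clique with one vertex in every row and every column [9]. Take two copies of $K_s$. Allow the pair $(i,j)$ to be mapped to $(x,y)$ exactly when $(i,x)$ and $(j,y)$ are adjacent. Subdividing as in Section 2 gives an equivalent instance $(G,G',\mathcal L)$ of List Isomorphism, of size $s^{O(1)}$ and treewidth less than $s$.

For Matching Problem, give all vertices and edges one common label. Attach to each $v\in V(G)$ a leaf with a new label $v$, and make all vertices open. This is the pattern. In $G'$, attach a leaf labeled $v$ to each vertex of $\mathcal L(v)$. The treewidth does not increase, and the embeddings correspond to the compatible isomorphisms. ∎

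## 6 Pattern Enumeration Algorithm for Frequent Two-Port Graph Pattern Problem

Let $D$ be a nonempty finite set of connected labeled graphs, of total size $n$. A pattern is *$t$-frequent* if it matches at least $t|D|$ graphs of $D$. A pattern $p$ is *minimally generalized* if $D\subseteq L(p)$ and no pattern $p'$ has $D\subseteq L(p')\subsetneq L(p)$.

**Frequent Two-Port Graph Pattern Problem**
**Input:** $D$ and a rational number $t$ with $0<t\le1$.
**Output:** All $t$-frequent patterns, each exactly once up to isomorphism.

A *refinement* is one of the following operations, with all new labels taken from $D$.

1. Remove the terminal variable of a vertex that is not a port of an internal variable.
2. Replace one internal variable, on a pair that is not an edge, by a labeled edge.
3. Add an internal variable on a pair that already has one.
4. Join a new open vertex to an open vertex by an internal variable.
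5. Replace one internal variable by a copy of $T(Y)$, where $Y$ is a prime core of a piece $B$ of order two in a graph of $D$. The ports are identified with $N(B)$ in either way. The vertices of $Y$ keep their labels and are open, and each torso edge becomes one internal variable.

By Lemma 7, all refinements of a pattern can be listed in polynomial time. A refinement never enlarges $L(p)$, since whatever is substituted into the new part forms a connected replacement for the old variable. It strictly increases the *rank*
$$|V|+|V\setminus O|+2|E|+\sum_em(e),$$
which is $O(n)$ for a frequent pattern.

Let $\star$ be a new vertex label. Obtain a graph $p^\star\in L(p)$ by replacing each internal variable with a path of length two through a $\star$-vertex, and attaching a $\star$-leaf to each open vertex.

**Lemma 9.** *Let $p$ match a graph of $D$, let $p'$ be a pattern, and let $\star$ occur in neither. The following are equivalent.*

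- *(a) $L(p)\subseteq L(p')$.*
- *(b) $p'$ matches $p^\star$.*
- *(c) A sequence of refinements turns $p'$ into a pattern isomorphic to $p$.*

*Proof.* We have seen that (c) implies (a), and (a) implies (b). Assume (b). An embedding of $p'$ avoids the $\star$-vertices, so we regard it as an inclusion $V(p')\subseteq V(p)$. Apply to $p$ the first applicable step below.

- (i) Make a non-open vertex open, unless it is a non-open vertex of $p'$.
- (ii) Turn an edge of $E(p)\setminus E(p')$ into a variable. An end of this edge lying in $V(p')$ is an attachment of a fragment, and hence is open in $p'$. As (i) does not apply, both ends are already open in $p$.
- (iii) Remove one variable from a pair $e\not\subseteq V(p')$ with $m_p(e)\ge2$.
- (iv) If $V(p)\ne V(p')$, choose a minimal piece $A$ of $\bar p$ disjoint from $V(p')$. One exists by (E2). By minimality, $A$ is its own only core, which is therefore prime. If $A$ has order one, it is a single vertex, and we delete it. If $A$ has order two, we replace it by one variable on $N(A)$.
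- (v) Remove one variable from a pair with $m_p(e)>m_{p'}(e)$. By (E3), $m_{p'}(e)\ge1$.

Each step undoes a refinement. For (iv) with order two, take a graph of $D$ matched by $p$. Apply Lemma 8 first to the core $V(p)\setminus A$ of $V(p)$, and then to the core $A$ of $A$. This shows that the required labeled torso occurs in that graph.

The inclusion remains an embedding after each step. Steps (i)–(iv) preserve the number of fragments on each pair of attachments, and a new fragment with one attachment can appear only at an open vertex of $p'$. Step (v) preserves (E3).

If no step applies, the two patterns have the same vertices, edges and multiplicities. They also have the same open vertices, by (i) and the $\star$-leaves. Induction on the rank of $p$ gives (c). ∎

In particular, nonisomorphic frequent patterns have different languages.

**Theorem 5.** *Frequent Two-Port Graph Pattern Problem is solvable with delay and space*

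- *$2^{O(w\log w)}n^{O(1)}$, if all graphs of $D$ have treewidth at most $w$;*
- *$O_h(n^{O(1)})$, for every $h$, if all graphs of $D$ are $K_h$-minor-free.*

*Within the same time bounds, one can find a minimally generalized pattern or report that no pattern matches all of $D$.*

*Proof.* The skeleton of a frequent pattern $p$ is a minor of a graph of $D$. The graph $p^\star$ arises from it by adding leaves, adding vertices adjacent to both ends of an edge, and deleting edges. Since $w\ge2$ and $h\ge4$, it lies in the same class as $D$. By Lemma 9 and Theorem 3, we can thus test $L(p)\subseteq L(p')$ within the stated bound. Frequency is also tested by Theorem 3.

The *children* of a pattern are its refinements, in a fixed order. Add a root $p_0$ whose children are the single open vertices with labels from $D$. Call a path $p_0,p_1,\dots,p_d$ *leftmost* if, for each $i\ge1$, $p_i$ is the first child of $p_{i-1}$ whose language contains $L(p_d)$.

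Up to isomorphism, every frequent pattern $p$ is the end of exactly one leftmost path. Indeed, each choice is forced by $L(p)$. By Lemma 9 a choice exists until $p$ is reached, and the rank increases at every step. Moreover, a prefix of a leftmost path is leftmost, and the patterns on it are frequent if its last pattern is.

So the leftmost paths with frequent ends form a tree of depth $O(n)$ with polynomial branching. Traverse it depth first, and output each pattern on entering its node. Whether a child belongs to the tree is decided by polynomially many frequency and inclusion tests. Only polynomially many children are examined between two outputs, and only the current path is stored.

For the last assertion, start at the root and move to a child matching all of $D$ as long as one exists. If no move is possible at the root, no pattern matches all of $D$. Otherwise the final pattern is minimally generalized by Lemma 9. ∎

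## 7 Conclusion and Future Works

We have shown that List Isomorphism on $K_h$-minor-free graphs is solvable in polynomial time with an exponent independent of $h$. For treewidth, we have determined the dependence on the parameter under the Exponential Time Hypothesis. As a consequence, linear two-port graph patterns can be matched, minimally generalized and mined on these classes within the same bounds, with variables allowed inside blocks. The results are theoretical, and the algorithms have not been implemented.

Our function $\eta$ comes from a finiteness argument, and it remains to find a computable bound on the dependence on $h$. Two other restrictions cannot simply be dropped unless P = NP. List Isomorphism is NP-complete on cubic graphs [8], so excluding a topological minor is not enough. Matching with four-port variables is NP-complete already on trees [16].
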